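\documentclass[a4paper,11pt,leqno]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[body={14.5cm,22cm},centering]{geometry}
\usepackage[tiny]{titlesec}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\artanh}{artanh}

\title{\textbf{\large Repeated entry-exit decisions with implementation delay\\ when a round trip is profitable}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1cm}

\begin{abstract}
A firm may enter and leave a project any number of times. Each decision takes effect after a delay $\delta>0$, during which no other decision can be made. The price is a geometric Brownian motion with volatility $\sigma$ and with drift $\mu$ below the positive discount rate. The entry and exit costs may have a negative sum, so that only the delay keeps the value finite. When $|\mu+\sigma^2/2|\sqrt\delta\le\sigma/3$, we solve the problem for all costs. Each decision then has at most one price trigger, and the triggers are explicit up to one monotone scalar equation. Its coefficients come from the Zakharov--Shabat system of the real Ginibre ensemble. The entry trigger falls below the exit trigger when the profit from a round trip exceeds a level of order $\delta^{3/2}$. The restriction on the parameters cannot be dropped: without it, the entry region can have arbitrarily many components.\\
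\noindent\textit{Key Words}: entry-exit decision; implementation delay; negative switching cost; hysteresis; Hankel operator\\
\noindent\textit{Mathematics Subject Classification (2020)}: 60G40; 91B06; 93E20; 47B35
\end{abstract}

\section{Introduction}

A project produces a commodity at a running cost $C$ and sells it at a random price. A firm pays $K_I$ to start the project and $K_O$ to stop it, and it has to choose when to do each.

If decisions take effect at once and $K_I+K_O>0$, the typical answer is hysteresis: enter above one price and leave below a lower one. See \cite{Dix,BO,DZ,LP}. Martyr \cite{Mar} allows individual switching costs of either sign, but still requires every round trip to have a positive cost.

Implementation delay was brought into this model by Bar-Ilan and Strange \cite{BS}. In their paper, and in \cite{BoSi}, entry is delayed and exit is not. Bayraktar and Egami \cite{BE} solved delayed impulse control problems within the class of threshold and band strategies. Bruder and Pham \cite{BP} and Perninge \cite{Per} gave general characterizations of value functions on a finite horizon.

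The work closest to ours is that of Zhang \cite{Zha}. He delays both decisions by $\delta$ and allows $K_I+K_O<0$, so that a round trip is an arbitrage. His firm makes at most one round trip, and he finds that it may have two entry triggers, with a waiting interval between them.

What happens if this arbitrage can be repeated? Without delay the value would be infinite. With delay a round trip takes at least $2\delta$, and the firm must weigh its proceeds against being locked into the wrong state. The entry and exit regions may overlap, and one decision may set off a long chain of others. As far as we know, this problem has not been studied.

We solve it for all values of $C$, $K_I$ and $K_O$ when the discount rate $r$ exceeds $\max\{\mu,0\}$ and
\begin{equation}\label{e:short}
|\mu+\sigma^2/2|\sqrt\delta\le\sigma/3
\end{equation}
(Theorem \ref{t:main}). For $\mu=0$ and a yearly volatility of $0.2$, this allows delays of up to eleven years. Under \eqref{e:short}, repetition removes Zhang's second entry trigger. If $C>rK_O$ and $K_I$ is lowered, the entry trigger crosses the exit trigger at a negative value of $K_I+K_O$ of order $\delta^{3/2}$. It reaches zero at a value of order $\delta$ (Corollary \ref{c:reverse}). Without \eqref{e:short}, repetition can have the opposite effect: the number of entry triggers has no bound that is uniform in the parameters (Theorem \ref{t:many}).

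The solution has three steps. First, we reduce the smooth fit conditions to two linear equations for the costs. Their coefficients are built from a Gaussian Hankel operator, which Baik and Bothner \cite{BB1,BB2} studied in connection with the largest real eigenvalue of a real Ginibre matrix. Second, we use the associated Zakharov--Shabat system to show that smooth fit never degenerates. Third, we let the entry cost run through all its values, and obtain optimality from the monotonicity of the resulting family of candidates. This last step is in the spirit of indexability arguments for restless bandits \cite{NM}.

Section \ref{s:eq} collects facts about a pair of integral equations, and Section \ref{s:ineq} proves the inequality behind the second step. Section \ref{s:model} presents the model. Section \ref{s:sol} gives the optimal decisions, and Section \ref{s:many} constructs examples with many triggers.

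\section{Some results concerning a pair of integral equations}\label{s:eq}

Fix $\theta>0$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put
\[
e_k(x):=e^{kx},\qquad \gamma_k:=e^{(k^2-\theta^2)/2},\qquad g:=\gamma_0\varphi,\qquad Tf:=g*f .
\]
Then $Te_k=\gamma_ke_k$, and in particular $Te_{\pm\theta}=e_{\pm\theta}$. Call a function \emph{tame} if it is bounded by a multiple of $\cosh kx$ for some $k\in[0,\theta)$. Given closed sets $S_0,S_1\subset\R$ and continuous tame data $(f_0,f_1)$, consider
\begin{equation}\label{e:sys}
q_0=f_0+T(\one_{S_1}q_1),\qquad q_1=f_1+T(\one_{S_0}q_0).
\end{equation}
Since $\gamma_k<1$ for $|k|<\theta$, there is a unique tame solution, given by the Neumann series. It is continuous, and it is positive if the data are positive.

For $s,k\in\R$ let $\pi_0^k(s):=1$ and
\[
\pi_n^k(s):=\int g(x_1)g(x_2-x_1)\cdots g(x_n-x_{n-1})\,e^{kx_n}\dd x_1\cdots\mathrm{d}x_n ,
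\]
where $x_j\le-s$ for odd $j$ and $x_j\ge0$ for even $j$. Thus $\pi_n^k/\gamma_k^n$ is the probability that a random walk with $N(k,1)$ steps meets these $n$ constraints. Define functions of $s$ by
\[
E_k:=e^{ks/2}\sum_{n\text{ even}}\pi_n^k,\qquad O_k:=e^{ks/2}\sum_{n\text{ odd}}\pi_n^k,\qquad y_k:=E_k-O_k .
\]

Let $H_s$ be the operator on $(0,\infty)$ with kernel $g(s+x+z)$. Its $L^2$ norm is at most $\gamma_0<1$. We have $\pi_n^k=(H_s^ne_k)(0)$ for even $n$ and $\pi_n^k=e^{-ks}(H_s^ne_{-k})(0)$ for odd $n$. Since $H_se_{\pm k}$ and $g(s+\cdot)$ belong to $L^2(0,\infty)$, the series converge geometrically, locally uniformly in $s$. So does the series of kernels
\[
Q(s):=\sum_{n\text{ odd}}H_s^n(0,0).
\]

\begin{lemma}\label{l:ZS}
The following hold.
\begin{enumerate}[{\rm (i)}]
\item $E_k'=\frac k2E_k-QO_{-k}$ and $O_k'=\frac k2O_k-QE_{-k}$. Hence $y_k'=\frac k2y_k+Qy_{-k}$.
\item As $s\to+\infty$, $E_k-e^{ks/2}$ and $O_k$ decay faster than every exponential.
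\item $E_kE_{-k}-O_kO_{-k}=1$.
\item If $|k|\le\theta$, then $0<y_k\le e^{ks/2}$.
\item If $|k|<\theta$ and $s\to-\infty$, then $e^{-ks/2}E_k\to M_k$ and $e^{-ks/2}O_k\to\gamma_kM_k$, where
\[
M_k:=\exp\Big(\sum_{n\ge1}\frac{\gamma_k^{2n}}{n}\,\Phi(k\sqrt{2n})\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
1. Differentiating $\pi_n^k$ freezes one variable $x_j$, with $j$ odd, at $-s$. Reflect the later variables by $x\mapsto-s-x$. This gives
\[
(\pi_n^k)'=-e^{-ks}\sum_{j\le n,\ j\text{ odd}}H_s^j(0,0)\,\pi_{n-j}^{-k},
\]
and (i) follows by summation. The Gaussian decay of $g$ gives (ii). By (i), the left side of (iii) is constant, and by (ii) the constant is $1$.

\noindent 2. For $|k|\le\theta$ the sequence $\pi_n^k$ is strictly decreasing in $n$, which gives (iv).

\noindent 3. As $s\to-\infty$, the constraints at odd times disappear. By dominated convergence, the limits in (v) hold with $M_k=\sum_{n\ge0}\gamma_k^{2n}r_n$, where $r_n$ is the probability that the walk is positive at the times $2,4,\dots,2n$. The stated formula is Sparre Andersen's identity for this generating function \cite[Section XII.7]{Fel}.
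\end{proof}

\begin{remark}\label{r:Gin}
By (i), $(E_k,O_{-k})$ solves a Zakharov--Shabat system with potential $Q$. The link between Hankel operators and such systems is well known; see \cite{BB1,Kra}. The identity $(\operatorname{tr}H_s^n)'=-\frac n2H_s^n(0,0)$ gives
\[
Q(s)=\frac{\mathrm d}{\mathrm ds}\log\frac{\det(1-H_s)}{\det(1+H_s)} .
\]
These are the two determinants that describe the largest real eigenvalue of the thinned real Ginibre ensemble in \cite[Theorem 1.8]{BB2}, with $t=s/\sqrt2$ and $\bar\gamma=e^{-\theta^2}$ in the notation there. Our proofs do not use this fact.
\end{remark}

For $|k|<\theta$ put
\begin{gather*}
F_k:=\frac{y_\theta E_k+y_{-\theta}O_{-k}}{\theta+k}>0,\qquad
G_k:=\frac{y_\theta O_k+y_{-\theta}E_{-k}}{\theta+k}>0,\\
N_k:=F_k-G_k=\frac{y_\theta y_k-y_{-\theta}y_{-k}}{\theta+k}.
\end{gather*}
Lemma \ref{l:ZS}(iii) yields
\begin{equation}\label{e:det}
F_kF_{-k}-G_kG_{-k}=\frac{y_\theta^2-y_{-\theta}^2}{\theta^2-k^2}.
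\end{equation}
When $S_0=[b_0,\infty)$ and $S_1=(-\infty,b_1]$ in \eqref{e:sys}, we write $s:=b_0-b_1$, $m:=(b_0+b_1)/2$ and
\[
u_i:=q_i(b_i),\qquad I_0:=\int_{-\infty}^{b_0}e_\theta q_0\dd x,\qquad I_1:=\int_{b_1}^{\infty}e_{-\theta}q_1\dd x .
\]
The smooth fit conditions will be $I_0=I_1=0$.

\begin{lemma}\label{l:I}
If $(b_0,b_1)$ moves with velocity $(\dot b_0,\dot b_1)$ and the data are fixed, then
\begin{equation}\label{e:dI}
\dot I_0=e^{\theta m}(y_\theta u_0\dot b_0+y_{-\theta}u_1\dot b_1),\qquad
\dot I_1=-e^{-\theta m}(y_{-\theta}u_0\dot b_0+y_\theta u_1\dot b_1).
\end{equation}
For the data $(\alpha e_k,-\beta e_k)$ with $|k|<\theta$, we have
\begin{gather}
(\theta+k)I_0=e^{\theta m}(y_\theta u_0+y_{-\theta}u_1),\qquad
(\theta-k)I_1=e^{-\theta m}(y_{-\theta}u_0+y_\theta u_1),\label{e:Iu}\\
I_0=e^{(k+\theta)m}(\alpha F_k-\beta G_k),\qquad
I_1=e^{(k-\theta)m}(\alpha G_{-k}-\beta F_{-k}).\label{e:IF}
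\end{gather}
\end{lemma}

\begin{proof}
1. By translation we may compute at $m=0$. Put $\chi_0:=-u_0\dot b_0$ and $\chi_1:=u_1\dot b_1$. Termwise differentiation of the Neumann series shows that $\dot q$ solves \eqref{e:sys} with the data
\begin{equation}\label{e:dq}
\big(\chi_1g(\cdot-b_1),\ \chi_0g(\cdot-b_0)\big).
\end{equation}
Let $n_i$ be the signed measure with density $\one_{S_i}\dot q_i$ and an atom of size $\chi_i$ at $b_i$. Then $\dot q_i=Tn_{1-i}$, and the Neumann series gives, for $k=\pm\theta$,
\[
\int e_k\dd n_0=\chi_0E_k+\chi_1O_{-k},\qquad \int e_k\dd n_1=\chi_0O_k+\chi_1E_{-k}.
\]
Since $T$ is symmetric and fixes $e_{\pm\theta}$, we have $\dot I_0=\int e_\theta\dd(n_1-n_0)$ and $\dot I_1=\int e_{-\theta}\dd(n_0-n_1)$. This is \eqref{e:dI}.

\noindent 2. For the data $(\alpha e_k,-\beta e_k)$, shifting both $b_i$ by $h$ multiplies $I_0$ by $e^{(k+\theta)h}$ and $I_1$ by $e^{(k-\theta)h}$. So \eqref{e:dI} with $\dot b_0=\dot b_1=1$ gives \eqref{e:Iu}. The Neumann series also gives $u_0=e^{km}(\alpha E_k-\beta O_k)$ and $u_1=e^{km}(\alpha O_{-k}-\beta E_{-k})$, and \eqref{e:IF} follows.
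\end{proof}

\section{A key inequality}\label{s:ineq}

In this section we compare $N_{-k}/N_k$ with $y_\theta/y_{-\theta}$. Put
\[
w:=\log(y_\theta/y_{-\theta}),\qquad \vartheta(x):=2\Phi(x)-1,
\]
\[
\psi_\pm(x):=T(\one_{(0,\infty)}e_{\pm\theta})(x)=e^{\pm\theta x}\Phi(x\pm\theta).
\]
We shall use Chebyshev's integral inequality in the following form. If $v>0$ and $u/v$ is nondecreasing on $(0,\infty)$, then
\begin{equation}\label{e:cheb}
\lambda\mapsto\int_0^\infty e_\lambda\varphi u\dd x\Big/\int_0^\infty e_\lambda\varphi v\dd x\quad\text{is nondecreasing.}
\end{equation}
In particular, $\psi_+/\psi_-$ is nondecreasing.

The number $\omega_\pm:=\int_0^\infty g\psi_\pm\dd x$ is the probability that a walk with $N(\pm\theta,1)$ steps is positive at times $1$ and $2$. Exchanging the two steps shows that $2\omega_\pm=\Phi(\pm\theta)^2+\Phi(\pm\sqrt2\theta)$. Hence
\[
\omega_++\omega_-\ge\frac34,\qquad
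0<\omega_+-\omega_-=\frac{\vartheta(\theta)+\vartheta(\sqrt2\theta)}2\le\frac{1+\sqrt2}2\,\vartheta(\theta).
\]
Define
\[
\zeta:=\frac{\omega_+-\omega_-}{2+\omega_++\omega_-},\qquad \eta:=2\artanh\zeta .
\]
The preceding bounds give
\begin{equation}\label{e:zeta}
0<\zeta<\frac{\vartheta(\theta)}2<\frac{\min\{\theta,1\}}2<\tanh\theta,\qquad
\frac{\omega_+-\omega_-}{\omega_++\omega_-}\le\frac{11}3\,\zeta .
\end{equation}

\begin{lemma}\label{l:w}
We have $w(s)>\max\{\theta s,\eta\}$ for $s\ge0$, and $w(s)\ge\eta-\theta s$ for $s\le0$.
\end{lemma}

\begin{proof}
1. Let $\nu$ be the sum, over even $n\ge0$, of the distributions of $x_n+s$ under the weights that define $\pi_n^0$, with $x_0=0$. It consists of a unit mass at $s$ and the density $\one_{[s,\infty)}T(\one_{(-\infty,0]}T\nu)$. Group the terms of $y_{\pm\theta}$ in pairs $\pi_n-\pi_{n+1}$ with $n$ even, and use $Te_{\pm\theta}=e_{\pm\theta}$. We obtain $y_{\pm\theta}=e^{\mp\theta s/2}\int\psi_\pm\dd\nu$, and so
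\begin{equation}\label{e:over}
w+\theta s=\log\Big(\int\psi_+\dd\nu\Big/\int\psi_-\dd\nu\Big).
\end{equation}

\noindent 2. Let $s\ge0$. On $[s,\infty)$ the ratio $\psi_+/\psi_-$ exceeds $e^{2\theta s}$ and is at least $\Phi(\theta)/\Phi(-\theta)$. Thus $w>\theta s$ and $w\ge2\artanh\vartheta(\theta)-\theta s$. Averaging these bounds gives $w>\artanh\vartheta(\theta)$. This exceeds $\eta$ by \eqref{e:zeta} and the convexity of $\artanh$ on $[0,1)$.

\noindent 3. Let $s\le0$, and put
\[
h(z):=\sinh\theta z-\zeta\cosh\theta z,\qquad
U:=T(\one_{(0,\infty)}h)=\frac{(1-\zeta)\psi_+-(1+\zeta)\psi_-}{2}.
\]
By \eqref{e:over}, we must prove $\int U\dd\nu\ge0$. Let $V:=H_0U$. The description of $\nu$ gives
\[
\int_{(0,\infty)}U\dd\nu=\int_0^\infty V(z)\,T\nu(-z)\dd z .
\]
Since $g(z-x)\le g(-z-x)$ for $x\le0\le z$, we also have
\[
\int_{(-\infty,0]}U\dd\nu\ge-\int_0^\infty h^-(z)\,T\nu(-z)\dd z .
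\]
It therefore suffices to prove $V\ge h^-$ on $[0,\infty)$.

\noindent 4. By \eqref{e:zeta}, $U(0)=(\vartheta(\theta)-\zeta)/2\in(0,\theta/2)$. Since $\psi_+/\psi_-$ is nondecreasing, $U>0$ on $[0,\infty)$, and hence $V>0$. Also $h>0$ on $[1,\infty)$. The choice of $\zeta$ gives $V(0)=\zeta=-h(0)$. It remains to show that $(V+h)'\ge0$ on $[0,1]$.

Note that $h'>0$ on $\R$, that $h'\ge\theta$ on $(-\infty,0]$, and that $Th'=h'$. Thus $U'=h(0)g+T(\one_{(0,\infty)}h')\le h'$. For $z\ge0$, integration by parts gives
\[
-V'(z)\le g(z)U(0)+\int_0^\infty g(x+z)h'(x)\dd x,
\]
while
\[
h'(z)=\int_\R g(x-z)h'(x)\dd x\ge\int_0^\infty g(x+z)h'(x)\dd x+\theta\gamma_0\Phi(-z).
\]
Hence $(V+h)'(z)\ge\theta\gamma_0(\Phi(-z)-\varphi(z)/2)$. This is positive on $[0,1]$, because the Mills ratio $\Phi(-z)/\varphi(z)$ is decreasing and exceeds $1/2$ at $z=1$.
\end{proof}

\begin{theorem}\label{t:key}
Let $|k|<\theta$. Then $N_k>0$ on $\R$. If in addition $|k|\le1/3$, then
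\begin{equation}\label{e:key}
y_\theta N_k>y_{-\theta}N_{-k}\quad\text{and}\quad y_\theta N_{-k}>y_{-\theta}N_k\qquad\text{on }\R .
\end{equation}
\end{theorem}

\begin{proof}
1. Lemma \ref{l:ZS} gives $2N_k'=y_\theta y_k+y_{-\theta}y_{-k}>0$. By Lemma \ref{l:ZS}(iv) and Lemma \ref{l:w}, $N_k\to0$ as $s\to-\infty$. So $N_k>0$.

Put $\rho:=\log(N_{-k}/N_k)$, so that \eqref{e:key} reads $|\rho|<w$. This is clear for $k=0$, and by symmetry we may assume $0<k\le1/3$. Expressing $y_{\pm k}$ through $N_{\pm k}$, we find
\[
2N_k'\sinh w=(\theta+k)N_k\cosh w+(\theta-k)N_{-k},
\]
and the same with $-k$ in place of $k$. Therefore
\[
\rho'\sinh w=-\theta\sinh\rho-k(\cosh w-\cosh\rho).
\]
If $\rho\ge0$, the right side is at most $-k(\cosh w-e^{-\rho})<0$. Moreover $(\rho'+\theta)\sinh w=\int_\rho^w(\theta\cosh x-k\sinh x)\dd x$. Thus
\begin{equation}\label{e:rho}
\rho'<0\ \text{ wherever }\rho\ge0,\qquad (\rho+\theta s)'>0\ \text{ wherever }\rho<w .
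\end{equation}

\noindent 2. We compute $N_k(0)$, for any $|k|<\theta$. Write $H:=H_0$, $L:=H+H^3+H^5+\cdots$ and $\langle u,v\rangle:=\int_0^\infty uv\dd x$. Both operators are symmetric, and they map functions of exponential growth to functions of Gaussian decay. On $(0,\infty)$ we have $\psi_\pm=e_{\pm\theta}-He_{\mp\theta}$.

Take $b_0=b_1=0$ and the data $(e_k,-e_k)$ in \eqref{e:sys}. Then $q_1(-\,\cdot)=Le_k-e_{-k}-HLe_{-k}$ on $(0,\infty)$, and \eqref{e:IF} gives
\[
N_k(0)=I_0=\langle e_{-\theta},e_{-k}\rangle+\langle\psi_-,Le_k-e_{-k}-HLe_{-k}\rangle .
\]
Now $\langle e_{-\theta}-\psi_-,e_{-k}\rangle=\langle e_\theta,He_{-k}\rangle=\langle(1-H^2)e_\theta,Le_{-k}\rangle$, and $(1-H^2)e_\theta-H\psi_-=\psi_+$. Hence
\begin{equation}\label{e:N0}
N_k(0)=\langle\psi_-,Le_k\rangle+\langle\psi_+,Le_{-k}\rangle=X_k-Y_k,
\end{equation}
where
\[
X_k:=\langle\psi_++\psi_-,L\cosh(k\,\cdot)\rangle,\qquad Y_k:=\langle\psi_+-\psi_-,L\sinh(k\,\cdot)\rangle .
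\]

\noindent 3. Return to $0<k\le1/3$. By \eqref{e:cheb},
\[
H\sinh(k\,\cdot)\le\vartheta(k)\,H\cosh(k\,\cdot),\qquad
H(\psi_+-\psi_-)\le\frac{\omega_+-\omega_-}{\omega_++\omega_-}\,H(\psi_++\psi_-).
\]
Since $H$ preserves positivity, the same inequalities hold for $L$. Apply the first to $Y_k$, move $L$ to the other side, and apply the second. With \eqref{e:zeta} and $\vartheta(k)\le\sqrt{2/\pi}/3<3/11$, we get
\[
0<\tanh\frac{\rho(0)}2=\frac{Y_k}{X_k}\le\frac{11}3\,\vartheta(k)\,\zeta<\zeta .
\]
That is, $0<\rho(0)<\eta$.

\noindent 4. For $s\ge0$, \eqref{e:rho} and Lemma \ref{l:w} give first $\rho\le\rho(0)<\eta<w$, and then $\rho>-\theta s>-w$.

For $s\le0$, \eqref{e:rho} gives $\rho>0$. Let $(s_1,0]$ be the maximal interval on which $\rho<w$. On this interval $\rho+\theta s\le\rho(0)$, so $w-\rho\ge\eta-\rho(0)>0$ by Lemma \ref{l:w}. By continuity, $s_1=-\infty$.
\end{proof}

\section{The model}\label{s:model}

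Let $W$ be a standard Brownian motion with its augmented filtration. The price satisfies
\[
\mathrm dP(t)=\mu P(t)\dd t+\sigma P(t)\dd W(t),\qquad P(0)=p>0 .
\]
We assume $\sigma>0$, $\delta>0$ and $r>\max\{\mu,0\}$. The constants $C$, $K_I$ and $K_O$ are arbitrary real numbers.

A \emph{strategy} is a sequence of stopping times $\tau_n\in[0,\infty]$ with $\tau_{n+1}\ge\tau_n+\delta$. Its odd terms are entry decisions and its even terms are exit decisions. The value of the project to an idle firm is
\begin{equation}\label{e:J}
\begin{split}
J(p):=\sup\E^p\sum_{n\ge1}\Big[&\int_{\tau_{2n-1}+\delta}^{\tau_{2n}+\delta}e^{-rt}(P(t)-C)\dd t\\
&\quad-e^{-r(\tau_{2n-1}+\delta)}K_I-e^{-r(\tau_{2n}+\delta)}K_O\Big],
\end{split}
\end{equation}
where discounted terms at infinite times are zero. Since $\tau_n\ge(n-1)\delta$, the value is finite for all costs.

Let $J^I$ be the same supremum under the constraint $\tau_1=0$. The \emph{entry region} is $\{p:J(p)=J^I(p)\}$. The \emph{exit region} is defined in the same way for a firm that is operating and has no pending decision.

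Put $A:=C+rK_I$ and $B:=C-rK_O$, so that $K_I+K_O=(A-B)/r$. Put also
\[
a:=\frac{(\mu-\sigma^2/2)\sqrt\delta}{\sigma},\qquad
c:=\frac{(\mu+\sigma^2/2)\sqrt\delta}{\sigma},\qquad
\theta:=\sqrt{a^2+2r\delta}.
\]
Then $\theta^2=c^2+2(r-\mu)\delta$. Thus $-\theta<a<c<\theta$, $\gamma_a=e^{-r\delta}$ and $\gamma_c=e^{(\mu-r)\delta}$. Condition \eqref{e:short} says that $|c|\le1/3$. We identify a price $p$ with the real number $x$ defined by
\[
e^{(c-a)x}=e^{\mu\delta}p .
\]
In the rest of this section and in the next one, the data in \eqref{e:sys} are
\begin{equation}\label{e:data}
f_0:=e_c-Ae_a,\qquad f_1:=Be_a-e_c .
\end{equation}

\begin{lemma}\label{l:ver}
Suppose that the solution of \eqref{e:sys} with the data \eqref{e:data} satisfies the following conditions.
\begin{enumerate}[{\rm (a)}]
\item $q_i\ge0$ on $S_i$ for $i=0,1$.
\item Either $S_0=\R$, or $S_0=[b_0,\infty)$, $I_0=0$ and $\int_{-\infty}^xe_\theta q_0<0$ for all $x<b_0$.
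\item Either $S_1=\emptyset$ and $q_1<0$, or $S_1=(-\infty,b_1]$, $I_1=0$ and $\int_x^\infty e_{-\theta}q_1<0$ for all $x>b_1$.
\end{enumerate}
Then $S_0$ is the entry region and $S_1$ is the exit region. It is optimal to make each decision at the first permitted time at which the price is in the corresponding region.
\end{lemma}

\begin{proof}
1. For a function $v$ of $x$, write $\widehat v(p):=\delta e^{-r\delta}e^{-ax}v(x)$. Let $T_t$ be $e^{-\theta^2t/2}$ times the Brownian semigroup, so that $T_1=T$. Girsanov's theorem gives
\[
\E^p\big[e^{-r\delta t}\,\widehat v(P(\delta t))\big]=\widehat{T_tv}(p).
\]
The operator $R:=\int_0^\infty T_t\dd t$ is convolution with $e^{-\theta|x|}/\theta$, and $Re_k=2e_k/(\theta^2-k^2)$. Hence
\[
\widehat{Rf_0}(p)=\frac{e^{(\mu-r)\delta}p}{r-\mu}-\frac{e^{-r\delta}A}{r},\qquad
\widehat{Rf_1}(p)=\frac{e^{-r\delta}B}{r}-\frac{e^{(\mu-r)\delta}p}{r-\mu}.
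\]
Write each integral in \eqref{e:J} as a difference of two integrals up to infinity, and condition on the decision times, as in \cite{Ok,Zha}. The payoff of a strategy becomes $\sum_n\E^p[e^{-r\tau_n}\widehat{Rf_{i}}(P(\tau_n))]$, where $i=0$ for odd $n$ and $i=1$ for even $n$.

\noindent 2. Put $v_i:=R(\one_{S_i}q_i)$. By \eqref{e:sys},
\[
v_i-Rf_i-Tv_{1-i}=-R(\one_{\R\setminus S_i}q_i).
\]
If $S_0=[b_0,\infty)$, then
\[
R(\one_{\R\setminus S_0}q_0)(x)=2e^{\theta x}\int_x^\infty e^{-2\theta z}\Big(\int_{-\infty}^{z\wedge b_0}e_\theta q_0\Big)\dd z,
\]
and a reflected formula holds for $S_1=(-\infty,b_1]$. So (b) and (c) imply $v_i\ge Rf_i+Tv_{1-i}$, with equality exactly on $S_i$.

\noindent 3. By (a), $\widehat v_i$ is the expected discounted integral of a nonnegative flow that vanishes outside $S_i$. Set $\tau_0:=-\delta$ and $Z_n:=\E^p[e^{-r(\tau_{n-1}+\delta)}\widehat v_i(P(\tau_{n-1}+\delta))]$, with $i$ as in Step 1. Then
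\[
Z_n\ge\E^p\big[e^{-r\tau_n}\widehat v_i(P(\tau_n))\big]\ge\E^p\big[e^{-r\tau_n}\widehat{Rf_i}(P(\tau_n))\big]+Z_{n+1}.
\]
Both inequalities are equalities for the stated strategy. The $q_i$ are bounded by a multiple of $e_a+e_c$, so the $\widehat v_i$ grow at most linearly, and $Z_n\to0$. Hence $J=\widehat v_0$. The same argument shows that $J^I$ corresponds to $Rf_0+Tv_1$, so the entry region is $S_0$.

For an operating firm, the payoff is $p/(r-\mu)-C/r$ plus the same series with the two indices exchanged. So the exit region is $S_1$.
\end{proof}

\section{Optimal repeated entry-exit decisions}\label{s:sol}

Define two functions of $s\in\R$ by
\[
\Lambda:=\frac{F_{-a}N_c+G_aN_{-c}}{G_{-a}N_c+F_aN_{-c}},\qquad
\Pi:=\frac{y_\theta^2-y_{-\theta}^2}{(\theta^2-a^2)(G_{-a}N_c+F_aN_{-c})}.
\]
They are positive by Section \ref{s:ineq}, and they do not depend on the costs. Below, $p_I=0$ means that the firm enters at every price, and $p_O=0$ means that it never exits.

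\begin{theorem}\label{t:main}
Assume that $r>\max\{\mu,0\}$ and $|\mu+\sigma^2/2|\sqrt\delta\le\sigma/3$. Then $\Lambda$ is an increasing bijection from $\R$ onto $(e^{-r\delta},\infty)$. For all costs, the entry region is $\{p\ge p_I\}$ and the exit region is $\{p\le p_O\}$, where the triggers are as follows.
\begin{enumerate}[{\rm (i)}]
\item If $A\le0$ and $B\le e^{-r\delta}A$, then $p_I=p_O=0$.
\item If $A>0$ and $B\le0$, then $p_I=e^{-\mu\delta}A(\theta+c)/(\theta+a)$ and $p_O=0$.
\item If $A\le e^{-r\delta}B$ and $B>e^{-r\delta}A$, then $p_I=0$ and
\[
p_O=e^{-\mu\delta}\,\frac{\theta-c}{\theta-a}\cdot\frac{M_{-a}}{M_{-c}}\cdot\frac{B-e^{-r\delta}A}{1-e^{(\mu-r)\delta}} .
\]
\item If $B>0$ and $A>e^{-r\delta}B$, let $s$ be the unique solution of $\Lambda(s)=A/B$. Then
\[
p_I=B\,\Pi(s)\,e^{-\mu\delta+\sigma\sqrt\delta\,s/2},\qquad
p_O=B\,\Pi(s)\,e^{-\mu\delta-\sigma\sqrt\delta\,s/2}.
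\]
\end{enumerate}
With $\tau_0^*:=-\delta$, an optimal strategy is
\[
\tau_{2n-1}^*:=\inf\{t\ge\tau_{2n-2}^*+\delta:P(t)\ge p_I\},\quad
\tau_{2n}^*:=\inf\{t\ge\tau_{2n-1}^*+\delta:P(t)\le p_O\}.
\]
\end{theorem}

\begin{proof}
The four cases partition the $(A,B)$-plane. In each of them we check the conditions of Lemma \ref{l:ver}.

\noindent 1. In case (i), take $S_0=\R$ and $S_1=\emptyset$. Then $q_0=f_0>0$ and $q_1=(B-\gamma_aA)e_a-(1-\gamma_c)e_c<0$.

In case (ii), take $S_1=\emptyset$ and the stated $S_0$. Then $q_0=f_0$, so (a) and (b) follow by direct computation. Moreover $q_1\le-e_c+Te_c<0$.

\noindent 2. Fix $B>0$. By \eqref{e:IF}, the conditions $I_0=I_1=0$ are
\begin{equation}\label{e:fit}
AF_a-BG_a=e^{(c-a)m}N_c,\qquad BF_{-a}-AG_{-a}=e^{(c-a)m}N_{-c}.
\end{equation}
By \eqref{e:det}, they are equivalent to
\[
A=B\Lambda(s),\qquad e^{(c-a)m}=B\Pi(s).
\]
We use these two equations to define $A$, $m$, $b_0=m+s/2$ and $b_1=m-s/2$ as $C^1$ functions of $s\in\R$. Let $q(\cdot\,;s)$ be the corresponding solution of \eqref{e:sys}.

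\noindent 3. We show that this family is monotone. Apply \eqref{e:Iu} separately to the data $(e_c,-e_c)$ and $(Ae_a,-Be_a)$, and subtract. By \eqref{e:fit}, both sets of data give the integrals $e^{(c+\theta)m}N_c$ and $-e^{(c-\theta)m}N_{-c}$. Hence
\[
y_\theta u_0+y_{-\theta}u_1=(c-a)e^{cm}N_c,\qquad y_{-\theta}u_0+y_\theta u_1=(c-a)e^{cm}N_{-c}.
\]
Since $y_\theta>y_{-\theta}$, Theorem \ref{t:key} with $k=c$ shows that $u_0>0$ and $u_1>0$ for every $s$.

Next differentiate $I_0=I_1=0$ in $s$. By \eqref{e:dI} and \eqref{e:IF},
\[
y_\theta u_0b_0'+y_{-\theta}u_1b_1'=A'e^{am}F_a,\qquad
y_{-\theta}u_0b_0'+y_\theta u_1b_1'=-A'e^{am}G_{-a}.
\]
Solving these equations shows that $b_0'$ and $-b_1'$ are positive multiples of $A'$. Their sum is $1$, so
\[
A'>0,\qquad b_0'>0,\qquad b_1'<0 .
\]
By \eqref{e:dq}, $\partial_sq$ solves \eqref{e:sys} with the data
\[
\big(-A'e_a+u_1b_1'\,g(\cdot-b_1),\ -u_0b_0'\,g(\cdot-b_0)\big).
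\]
Both entries are negative. Thus $q_0(x;s)$ and $q_1(x;s)$ are strictly decreasing in $s$ for every $x$.

\noindent 4. We find the ends of the family. Let $|k|<\theta$. As $s\to+\infty$, Lemma \ref{l:ZS}(ii) gives
\[
(\theta+k)F_k\sim(\theta+k)N_k\sim e^{(\theta+k)s/2},\qquad (\theta+k)G_k\sim e^{-(\theta+k)s/2}.
\]
It follows that
\begin{equation}\label{e:plus}
\Lambda\to\infty,\qquad b_0\to\infty,\qquad e^{(c-a)b_1}\to\frac{\theta-c}{\theta-a}\,B<B .
\end{equation}
As $s\to-\infty$, we have $y_{-\theta}\le e^{\theta s}y_\theta$ by Lemma \ref{l:w}. So Lemma \ref{l:ZS}(v) gives
\[
(\theta+k)F_k\sim y_\theta e^{ks/2}M_k,\qquad G_k\sim\gamma_kF_k,\qquad N_k\sim(1-\gamma_k)F_k .
\]
Since $c>a$, the terms containing $N_{-c}$ dominate in $\Lambda$, and $\Lambda\to\gamma_a$. Together with Step 3, this proves the assertion about $\Lambda$.

For $D>0$ define $\beta(D)$ by
\[
e^{(c-a)\beta(D)}=\frac{\theta-c}{\theta-a}\cdot\frac{M_{-a}}{M_{-c}}\cdot\frac{D}{1-\gamma_c},
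\]
and put $D_*:=(1-\gamma_a^2)B$. The second equation in \eqref{e:fit} shows that $b_1\to\beta(D_*)$ as $s\to-\infty$. Hence $b_0\to-\infty$.

\noindent 5. We check (a) and (b) for each member of the family. If $x\ge b_0(s)$, then $x=b_0(s')$ for some $s'\ge s$, and $q_0(x;s)\ge u_0(s')>0$. In the same way, $q_1(x;s)>0$ for $b_1(+\infty)<x\le b_1(s)$. For $x\le b_1(+\infty)$ we have $q_1\ge f_1>0$ by \eqref{e:plus}. This proves (a).

If $x<b_0(s)$, then $x=b_0(s')$ for some $s'<s$. So
\[
\int_{-\infty}^xe_\theta\,q_0(\cdot\,;s)<\int_{-\infty}^xe_\theta\,q_0(\cdot\,;s')=0,
\]
which proves (b). Condition (c) is checked in Step 7.

\noindent 6. Consider case (iii). Put $D:=B-\gamma_aA>0$, $S_0:=\R$ and $S_1:=(-\infty,\beta(D)]$. Then $q_1$ depends on the costs only through $D$. We call it $q^D$; it is the tame solution of
\begin{equation}\label{e:qD}
q^D=De_a-(1-\gamma_c)e_c+T^2(\one_{S_1}q^D).
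\end{equation}

Let $s\to-\infty$ in the family of Step 2. By dominated convergence in the Neumann series, $q(\cdot\,;s)$ tends to the present solution for the costs $(\gamma_aB,B)$, for which $D=D_*$. By Steps 2 and 5, this solution satisfies (a) and $I_1=0$. Every $D>0$ equals $D_*$ for some $B>0$. So, for all $D>0$,
\[
q^D\ge0\ \text{ on }(-\infty,\beta(D)],\qquad\int_{\beta(D)}^\infty e_{-\theta}\,q^D=0 .
\]
Differentiating \eqref{e:qD} gives
\[
\partial_Dq^D=e_a+\beta'(D)\,q^D(\beta(D))\,(g*g)(\cdot-\beta(D))+T^2(\one_{S_1}\partial_Dq^D).
\]
Hence $q^D$ is strictly increasing in $D$. If $x>\beta(D)$, then $x=\beta(D')$ for some $D'>D$, and $\int_x^\infty e_{-\theta}q^D<\int_x^\infty e_{-\theta}q^{D'}=0$. This is (c).

It remains to check that $q_0=f_0+T(\one_{S_1}q^D)$ is nonnegative. If $A\le0$, this is clear. If $A>0$, then $B>0$ and we already know it for $A=\gamma_aB$. Lowering $A$ increases both $f_0$ and $\one_{S_1}q^D$. This completes case (iii).

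\noindent 7. Finally, we check (c) in case (iv). Let $x>b_1(s)$. If $x<\beta(D_*)$, then $x=b_1(s')$ for some $s'<s$, and we compare $q_1(\cdot\,;s)$ with $q_1(\cdot\,;s')$. Otherwise $x=\beta(D')$ for some $D'\ge D_*$, and we use $q_1(\cdot\,;s)<q^{D_*}\le q^{D'}$. In both cases $\int_x^\infty e_{-\theta}\,q_1(\cdot\,;s)<0$.
\end{proof}

\begin{remark}
\begin{enumerate}[(1)]
\item Condition \eqref{e:short} is used only to obtain \eqref{e:key} for $k=c$. We do not claim that the constant $1/3$ is sharp.
\item In cases (i) and (ii) the firm never exits, and the triggers agree with those in \cite{Zha}. In case (iii), once immediate entry is known to be optimal, the exit problem is a perpetual put with unlimited exercise rights and refraction time $2\delta$. For such multiple stopping problems see \cite{CT}.
\end{enumerate}
\end{remark}

When $p_I<p_O$, hysteresis is reversed: while the price stays between the triggers, the firm switches as often as the delay allows. We now locate the reversal. Let $\mathcal H$ be the operator on $(0,\infty)$ with kernel $\varphi(x+z)$. Its Hilbert--Schmidt norm is $(4\pi)^{-1/2}<1$. With $\iota(x):=x$, put
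\[
\kappa:=4\sum_{n\ge1}\langle\iota,\mathcal H^n\iota\rangle\in(0,\infty).
\]

\begin{corollary}\label{c:reverse}
Under the assumptions of Theorem \ref{t:main}, let $B=C-rK_O>0$ and put
\[
K_1:=-\frac Br\big(1-\Lambda(0)\big),\qquad K_2:=-\frac Br\big(1-e^{-r\delta}\big).
\]
Then $K_2<K_1<0$, and
\[
\begin{cases}
0<p_O<p_I&\text{if }K_I+K_O>K_1,\\
0<p_I<p_O&\text{if }K_2<K_I+K_O<K_1,\\
0=p_I<p_O&\text{if }K_I+K_O\le K_2 .
\end{cases}
\]
As $\delta\to0$ with $r$, $\mu$, $\sigma$ and $B$ fixed,
\[
K_1\sim-\kappa\,\sigma B\,\delta^{3/2},\qquad K_2\sim-B\delta .
\]
\end{corollary}

\begin{proof}
1. Take the costs for which $s=0$. The point $b_0=b_1$ lies in both regions. By Step 2 of the proof of Lemma \ref{l:ver}, at this point
\[
(B-A)Re_a=(1-T)(v_0+v_1)=\int_0^1T_t(\one_{S_0}q_0+\one_{S_1}q_1)\dd t>0 .
\]
So $\Lambda(0)<1$. The other inequalities follow from Theorem \ref{t:main}.

\noindent 2. By \eqref{e:N0}, at $s=0$ we have
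\[
1-\Lambda=\frac{N_aN_{-c}-N_{-a}N_c}{G_{-a}N_c+F_aN_{-c}}=\frac{2(X_aY_c-X_cY_a)}{G_{-a}N_c+F_aN_{-c}} .
\]
The numbers $a$, $c$ and $\theta$ are fixed multiples of $\sqrt\delta$. Since $H_0=\gamma_0\mathcal H$, all the series converge uniformly for small $\delta$. Thus $X_a$, $X_c$ and $N_{\pm c}$ tend to a common limit $X>0$. Also $(\psi_+-\psi_-)/(2\theta)\to\iota+\mathcal H\iota$, so $Y_k=\theta k(\kappa/2+o(1))$ for $k=a,c$. The numerator is therefore asymptotic to $X\kappa\theta(c-a)=X\kappa\theta\sigma\sqrt\delta$.

By Lemma \ref{l:ZS}(iii), $y_0(E_0+O_0)=1$. Hence $F_a\sim1/(\theta+a)$ and $G_{-a}\sim1/(\theta-a)$, and the denominator is asymptotic to $X\theta/(r\delta)$. So $1-\Lambda(0)\sim\kappa r\sigma\delta^{3/2}$.
\end{proof}

\begin{example}
Take the data of the example in \cite{Zha}, namely $r=0.2$, $\mu=0.1$, $\sigma=0.3$, $C=10$, $K_I=-20$ and $K_O=10$, but with $\delta=1/4$. The conditions given there for two entry triggers do not depend on $\delta$. So a firm limited to one round trip waits at intermediate prices. For the repeated problem we have $c=29/120<1/3$, $A=6$ and $B=8$. Since $6<8e^{-0.05}$, case (iii) of Theorem \ref{t:main} applies, and the firm enters at every price.
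\end{example}

\section{Entry decisions with many triggers}\label{s:many}

When the price is nearly predictable, the firm tries to fit a whole number of round trips into the time left before it enters for good. Each such number can contribute its own entry interval.

\begin{theorem}\label{t:many}
Let $N$ be a positive integer, and take
\[
\delta=r=C=1,\qquad\mu=1-\varepsilon,\qquad K_I=0,\qquad K_O=1-(1-\varepsilon)e .
\]
For every sufficiently small $\varepsilon>0$ there is $\sigma_0>0$ such that, for $0<\sigma<\sigma_0$, the entry region has at least $N$ connected components.
\end{theorem}

\begin{proof}
1. We first study the values $J_0$ and $J_0^I$ for $\sigma=0$. For $u\le0$ put
\[
p(u):=e^{\mu(u-1)},\qquad Z(u):=e^{1-u}J_0(p(u)),\qquad Z^I(u):=e^{1-u}J_0^I(p(u)).
\]
Record a decision made at time $\tau$ by its date $u+\tau$, and let $f(t):=e^{-\varepsilon t}-e^{-t}$, which has the sign of $t$. An entry decision at date $t$ followed by an exit decision at date $d+1$, where $d\ge t$, contributes
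\[
\int_t^df(z)\dd z+\int_d^{d+1}e^{-\varepsilon z}\dd z-\varepsilon e^{-d}
\]
to $Z(u)$. The next entry is allowed from date $d+2$. An entry at $t$ without an exit contributes $\int_t^\infty f$. Put
\[
\chi(d):=\int_d^{d+1}e^{-\varepsilon z}\dd z-\varepsilon e^{-d}-\int_d^{d+2}f^+(z)\dd z .
\]
Optimizing the entry dates for given exit dates, we get
\[
Z(u)=\int_0^\infty f+\sup\sum_j\chi(d_j),\qquad
Z^I(u)=\int_0^\infty f+\sup\Big[\sum_j\chi(d_j)-\int_u^{d_1}f^-\Big].
\]
The suprema are over finite or infinite lists with $d_1\ge u$ and $d_{j+1}\ge d_j+2$. For the empty list we set $d_1=\infty$.

\noindent 2. Let $h:=1/10$ and $u_n:=-2n-h$. For small $\varepsilon$, the function $\chi$ has three properties.

First, $\chi$ is strictly increasing on $(-\infty,-2]$. Indeed, there $\chi'(d)=\varepsilon\big(e^{-d}-\int_d^{d+1}e^{-\varepsilon z}\dd z\big)>0$.

Second, $\chi(u_n)>1-\varepsilon e^{-u_n}>0$ for $1\le n\le N+1$.

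Third, $\chi<0$ on $[-h,\infty)$. To see this, note that $f(d+z)\ge e^{-\varepsilon d}f(z)$ for $d,z\ge0$, and that $[d,d+2]\supset[0,2-h]$ for $-h\le d\le0$. So for all $d\ge-h$,
\[
e^{\varepsilon d}\chi(d)<1-e^{-\varepsilon h}\int_0^{2-h}f .
\]
As $\varepsilon\to0$, the right side tends to $h-e^{h-2}<0$. We now fix such an $\varepsilon$.

\noindent 3. Placing $u_{n+1}$ in front of any list admissible from $u_n$ shows that
\begin{equation}\label{e:strict}
Z(u_{n+1})>Z(u_n),\qquad1\le n\le N .
\end{equation}
We claim also that
\begin{equation}\label{e:wait}
Z(u_n)>Z^I(u_n),\qquad1\le n\le N+1 .
\end{equation}
By the third property, $Z^I(u_n)-\int_0^\infty f$ is at most the maximum of
\[
\sum_j\chi(d_j)-\int_{u_n}^{d_1\wedge(-h)}f^-
\]
over the compact set of lists in $[u_n,-h]$. Suppose that \eqref{e:wait} fails. Then a maximizing list has $d_1=u_n$ and also attains the supremum in $Z(u_n)$. It cannot contain $-h$, so it has at most $n$ terms. Its longest initial block of the form $u_n,u_n+2,u_n+4,\dots$ therefore lies in $(-\infty,-2-h]$. Shifting this block slightly to the right keeps the list admissible and increases $\sum_j\chi(d_j)$. This contradiction proves \eqref{e:wait}.

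\noindent 4. Now let $\sigma>0$. The costs do not depend on the price. Hence replacing $P(t)$ by $pe^{\mu t}$ changes the payoff of any strategy by at most
\[
p\int_0^\infty e^{-\varepsilon t}\,\E\big|e^{\sigma W(t)-\sigma^2t/2}-1\big|\dd t,
\]
which tends to $0$ with $\sigma$. Random decision times do not improve the deterministic problem. So $J\to J_0$ and $J^I\to J_0^I$ locally uniformly as $\sigma\to0$. All these functions are Lipschitz with constant $1/\varepsilon$.

Write $p_n:=p(u_n)$. By \eqref{e:wait}, for all small $\sigma$ the entry region avoids fixed neighbourhoods of $p_1,\dots,p_{N+1}$.

\noindent 5. Suppose that, for some $n\le N$ and along a sequence $\sigma\to0$, the entry region also avoids $(p_{n+1},p_n)$. Then it avoids $[p',p_n]$ for a fixed $p'<p_{n+1}$. By dynamic programming, $J$ is the value of the optimal stopping problem with reward $J^I$. Hence
\[
J(p_{n+1})=\E^{p_{n+1}}\big[e^{-\tau}J(P(\tau))\big],
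\]
where $\tau$ is the exit time from $(p',p_n)$. As $\sigma\to0$, we have $(\tau,P(\tau))\to(2,p_n)$ in probability. So $J_0(p_{n+1})=e^{-2}J_0(p_n)$, that is, $Z(u_{n+1})=Z(u_n)$. This contradicts \eqref{e:strict}.

Therefore, for all small $\sigma$, the entry region meets each of the $N$ intervals $(p_{n+1},p_n)$ and contains none of their endpoints.
\end{proof}

\end{document}
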